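\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\mm}{\mathfrak m}
\numberwithin{equation}{section}

\title{The Optimal Rate Exponent of Linear Locally Recoverable Codes with
Availability and Large Local Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exponent with which the rate of a linear locally recoverable
code must decay with its availability when the local distance is large in
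terms of the locality. Suppose that every coordinate has \(a\) local views
with disjoint helper sets, each of length at most \(r+\delta-1\) and minimum
distance at least \(\delta\). For every \(r\ge2\) there is a constant
\(\delta_0(r)\) such that, when \(\delta\ge\delta_0(r)\), every such linear
code, of any length and over any field, has rate at most
\((a\delta)^{-1}2^{O_r((\log a\delta)^{1-1/r})}\). Repetition codes achieve
rate \((a\delta)^{-1}\). The optimal exponent in this range is therefore one,
whereas the Tamo--Barg--Frolov bound gives \(1/r\). When \(r\) is fixed and
\(a\) is proportional to the length, these linear codes are \(r\)-query
locally correctable. We show that their length is then superpolynomial in
their dimension as soon as \(\delta\ge r^{4r^2}\), and as soon as
\(\delta\ge400r\log_2r\) if the local projections lie in generalized
Reed--Solomon codes of dimension \(r\). The proofs compare Hilbert functions
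along algebraic curves inside the local views. They do not cover nonlinear
codes or small local distance.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a locally recoverable code, a lost symbol can be rebuilt from a few
surviving symbols \cite{gopalan2012,prakash2012}. Availability \(a\) asks for
\(a\) disjoint ways to do this, each reading at most \(r\) symbols
\cite{rawat2016,tbf2016}. A basic question is how much rate this requirement
costs. Tamo, Barg, and Frolov \cite{tbf2016} proved that the rate is at most
\[
 \prod_{j=1}^a\Bigl(1+\frac1{jr}\Bigr)^{-1}=\Theta(a^{-1/r}),
\]
while Wang, Zhang, and Liu \cite{wzl2015} achieved rate \(r/(r+a)\). For fixed
\(r\) and growing \(a\), the exponents \(1/r\) and \(1\) are far apart. The
gap asks whether coding can save a power of \(a\) over replication.

Kang, Xiong, Hsieh, and Lai \cite{kxhl2026} study a form of availability in
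which each repair alternative is protected by a local code of length at most
\(r+\delta-1\) and minimum distance at least \(\delta\). They bound the size
of such codes by a hierarchy of linear programs and determine three exact
maxima at availability two. Reed--Muller codes restricted to lines are typical
members of this class.

We answer the exponent question for the linear codes of this class whose local
distance exceeds a constant depending only on \(r\). The usual way to exploit
\(\delta\) is to cut every view into about \(\delta/r\) ordinary repair sets.
This gives the bound \(O_r((a\delta)^{-1/r})\) and leaves the exponent
unchanged. We use \(\delta\) geometrically. The columns of a generator matrix
in one view are many points of a projective space of dimension less than
\(r\). Some curve therefore contains many of them in comparison with its
degree, and polynomials that vanish at these points are forced to vanish along
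the curve.

The argument has three parts. First, an inequality for such curves bounds the
Hilbert function of a star, that is, a union of curves through one point, by a
small power of Hilbert functions of the whole point set in higher degrees.
When \(a\) is proportional to the length, a few stars cover the code and the
inequality feeds back into itself. Second, for general \(a\) we introduce the
width of a code, which measures the dimension spanned by the views assigned to
one helper. After passing to a subcode of small codimension, small width
implies a small Hilbert function. Third, a small Hilbert function implies
small width, with a better exponent. Each round of these two implications
replaces the width by its square root, and a code of bounded width has rate
\(O((\log a)/a)\).

Our results, for linear \([n,k]\) codes over an arbitrary field, are the
following. Logarithms are to base two.
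\begin{enumerate}[label=(\roman*)]
\item For every \(r\ge2\), every \(\delta\ge\delta_0(r)\), and every \(a\),
\[
 \frac kn\le\frac1{a\delta}\,2^{C_r(\log a\delta)^{1-1/r}}
\]
(Theorem~\ref{thm:main}). The optimal rate in this range is thus
\((a\delta)^{-1+o(1)}\). We assume no symmetry, no restriction on how views of
different coordinates intersect, and no algebraic form of the local codes. The
threshold is large: the proof gives \(\log\delta_0(r)=r^{O(r)}\).
\item For fixed \(r\) and \(a=\Omega(n)\), we obtain
\(k\le2^{O((\log n)^\gamma)}\) with \(\gamma=\gamma(r)<1\) under weaker
hypotheses (Theorem~\ref{thm:dense}). It suffices that \(\delta\ge r^{4r^2}\).
If the local projections lie in generalized Reed--Solomon codes of dimension
\(r\), it suffices that \(\delta\ge400r\log r\).
\item The underlying star inequality (Proposition~\ref{prop:star}) holds in
every characteristic, in every degree, and with constants independent of the
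ambient dimension.
\end{enumerate}

Earlier refinements of the availability rate bound include
\cite{balaji2017,kadhe2017}. The linear programs of
\cite{lwx2026,kx2026,kxhl2026} apply also to nonlinear codes and have been
used for finite-length bounds. The closest asymptotic results concern
\(a=\Omega(n)\), where availability is local correctability with \(r\)
queries. Over all alphabets one has \(k=O(\log n)\) for \(r=2\) \cite{bgt2017}
and \(k=\widetilde O(n^{1-1/(r-1)})\) for \(r\ge3\)
\cite{kt2000,is2020,spanoids}. For binary linear codes, \(k\) is
polylogarithmic when \(r=3\) \cite{km2024,ag2024}, and
\(k=\widetilde O(n^{1-2/(r-1)})\) for all \(r\ge3\) \cite{ag2024,lin2026}.
Much stronger bounds are known for affine-invariant codes \cite{bg2016}, and
over the complex numbers when the parity checks form a design
\cite{bdwy2011,dsw2014}. Our additional hypothesis is a condition on each
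local view separately. Under it we know of no earlier bound \(k\le n^{o(1)}\)
for \(r\ge4\) in positive characteristic.

The methods also have predecessors. Differentiating an auxiliary polynomial
along lines or curves, and deleting poorly connected objects one at a time,
come from the joints problem \cite{guthkatz2010,kss2010,quilodran2010}.
Vanishing to high order is the method of multiplicities of Dvir, Kopparty,
Saraf, and Sudan \cite{dkss2013}. Products of codewords were used by Rao and
Vardy \cite{raovardy2016} to bound the redundancy of codes with disjoint
repair sets. Our sampling steps follow \cite{kt2000,spanoids}.

Section~\ref{sec:prelim} describes the code class and collects the tools.
Section~\ref{sec:stars} finds the curves and proves the star inequality.
Section~\ref{sec:width} proves the two implications between width and Hilbert
functions. Section~\ref{sec:bounds} deduces the rate and length bounds, and
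Section~\ref{sec:conclusion} discusses what remains open.

\section{Code class and preliminaries}
\label{sec:prelim}

Let \(\F\) be a field and let \(\C\subseteq\F^n\) be a linear code of
dimension \(k\). Throughout, \(r\ge2\), \(\delta\ge2\), and \(a\ge1\) are
integers, \([n]=\{1,\ldots,n\}\), and \(\ln\) is the natural logarithm. The
following is the linear case of the definition in \cite{kxhl2026}.

\begin{definition}[local-distance availability]
\label{def:availability}
The code \(\C\) has local-distance \((r,\delta,a)\)-availability if each
\(i\in[n]\) has pairwise disjoint helper sets
\(S_{i,1},\ldots,S_{i,a}\subseteq[n]\setminus\{i\}\) with the following
property. Each set \(T_{i,h}=\{i\}\cup S_{i,h}\) has at most \(r+\delta-1\)
elements, and the local projection \(\C|_{T_{i,h}}\) is nonzero and has
minimum distance at least \(\delta\).
\end{definition}

Let \(v_1,\ldots,v_n\in V=\F^k\) be the columns of a generator matrix. Every
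helper set has at least \(\delta-1\) elements. Moreover,
\begin{equation}
 \text{any \(r\) columns indexed by \(T_{i,h}\) span all columns indexed by
 \(T_{i,h}\).}
\label{eq:spanning}
\end{equation}
Otherwise some nonzero word of \(\C|_{T_{i,h}}\) would have \(r\) zeros, and
hence weight less than \(\delta\). Property \eqref{eq:spanning} and the value
of \(k\) are unchanged by extension of scalars. In all proofs of upper bounds
we therefore take \(\F\) to be algebraically closed.

\begin{remark}[examples and field size]
\label{rem:examples}
The repetition code of length \(a(\delta-1)+1\) satisfies
Definition~\ref{def:availability} over every field and has rate at least
\(1/(a\delta)\). If \(q\ge r+\delta-1\), the polynomials of degree less than
\(r\) on \(\F_q^N\) satisfy the definition with \(a=(q^N-1)/(q-1)\), using one
view on each line through a point. For fixed \(q\) and \(r\) their rate is of
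order \((\log a)^{r-1}/a\). Thus an upper bound \(O_{r,\delta}(1/a)\) is
false.

Over \(\F_q\), a local projection of dimension at least two has length at most
\((q+1)(r-1)\), because \(q+1\) hyperplanes cover the span of its columns. Our
results are therefore of interest when the field has at least about
\(\delta/r\) elements. The field may be fixed while \(n\) and \(a\) grow.
\end{remark}

For \(X\subseteq\PP(V)\), the Hilbert function \(h_X(\mu)\) is the dimension
of the space of forms of degree \(\mu\) modulo those that vanish on \(X\). For
\(Z\subseteq[n]\), we write \(h_Z\) for the Hilbert function of
\(\{[v_j]:j\in Z,\ v_j\ne0\}\). When \(\mu\ge1\), this is the dimension of the
span of all coordinatewise products of \(\mu\) words of \(\C|_Z\). The value
\(h_X(1)\) is the dimension of the subspace of \(V\) spanned by \(X\). Also
\(h_X\) increases with \(X\), and
\[
 h_X(\mu)\le|X|,\qquad h_{X\cup X'}(\mu)\le h_X(\mu)+h_{X'}(\mu).
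\]

\begin{lemma}[Hilbert functions of spans]
\label{lem:secant}
Let \(X\subseteq\PP(V)\) be nonempty. Then \(h_X(\mu)\) is nondecreasing in
\(\mu\). If every point of \(X'\) lies in the span of at most \(\nu\) points
of \(X\), then
\[
 h_{X'}(\mu)\le\bigl((\mu+1)h_X(\mu)\bigr)^\nu.
\]
\end{lemma}

\begin{proof}
Choose a linear form that vanishes on no irreducible component of the closure
of \(X\). Multiplication by it is injective on forms modulo those vanishing on
\(X\), which proves the first claim.

Let \(\widehat X\subseteq V\) be the cone over \(X\). The polynomial functions
of degree at most \(\mu\) on \(\widehat X\) form a space of dimension at most
\((\mu+1)h_X(\mu)\). For a form \(F\) of degree \(\mu\), the function
\(F(x_1+\cdots+x_\nu)\) on \(\widehat X^\nu\) lies in the \(\nu\)th tensor
power of this space. If that function is zero, then \(F\) vanishes on \(X'\).
\end{proof}

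\begin{lemma}[covering]
\label{lem:cover}
Suppose that each of \(N\ge1\) objects belongs to at least a fraction
\(\epsilon>0\) of the sets in a finite indexed family. Then at most
\(\epsilon^{-1}\ln N+1\) of these sets cover all the objects.
\end{lemma}

\begin{proof}
Draw \(\lfloor\epsilon^{-1}\ln N\rfloor+1\) sets independently and uniformly.
The expected number of uncovered objects is less than one.
\end{proof}

We use four standard facts, all valid over an algebraically closed field of
any characteristic. The first two are forms of B\'ezout's theorem
\cite{fulton}. Here \(\mm_{Y,p}\) is the maximal ideal of the local ring of
\(Y\) at \(p\), and forms are dehomogenized near \(p\).
\begin{enumerate}[label=(F\arabic*)]
\item\label{fact:cut} Let \(Y\) be an irreducible projective variety of
positive dimension. If a form of degree \(f\ge1\) does not vanish identically
on \(Y\), its zero set on \(Y\) has pure dimension \(\dim Y-1\), and the
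degrees of the components sum to at most \(f\deg Y\).
\item\label{fact:bezout} Let \(\Gamma\) be an irreducible projective curve. If
a form of degree \(f\) does not vanish identically on \(\Gamma\) and lies in
\(\mm_{\Gamma,p}^{g_p}\) at distinct points \(p\in\Gamma\), then
\(\sum_pg_p\le f\deg\Gamma\).
\item\label{fact:chow} The \(N\)-tuples of points of \(\PP^\rho\) that lie on
the support of an effective one-cycle of a given degree form a closed subset
of \((\PP^\rho)^N\). Indeed, these cycles are parametrized by a projective
Chow variety, and incidence with a point is a closed condition
\cite{chow1937}.
\item\label{fact:gin} In generic linear coordinates \(y_1>y_2>\cdots\), the
lexicographic initial ideal of a homogeneous ideal is invariant under every
substitution \(y_j\mapsto y_j+y_i\) with \(i<j\). This is the theorem of
Galligo and Bayer--Stillman \cite[Section~15.9]{eisenbud}. In particular, if a
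monomial of the initial ideal contains \(y_j\) with exponent exactly one, then
replacing \(y_j\) by \(y_i\) gives another monomial of the initial ideal.
\end{enumerate}

\section{Rich curves and the star inequality}
\label{sec:stars}

This section contains the main geometric step. We first show that a long local
view always contains many points of a single curve. We then bound the Hilbert
function of a union of such curves through a suitably chosen common point.

\subsection{Rich curves in a local view}

\begin{definition}[rich pair]
A \((\lambda,\Delta)\)-rich pair \((\Gamma,P)\) consists of an irreducible
curve \(\Gamma\subseteq\PP(V)\) of degree at most \(\Delta\) and a finite set
\(P\subseteq\Gamma\) with \(|P|\ge\lambda\deg\Gamma\).
\end{definition}

\begin{lemma}[existence of rich curves]
\label{lem:curve}
Let \(\lambda\ge r\) be an integer and put
\begin{equation}
 b=\lambda\,(r-1)!,\qquad \Delta=b^{r-2},\qquad L_1=rb^{r-1}.
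\label{eq:curve-constants}
\end{equation}
Take a list of \(L_1\) vectors, any \(r\) of which span the same space \(U\),
where \(\dim U\ge2\). There is a \((\lambda,\Delta)\)-rich pair \((\Gamma,P)\)
such that \(P\) consists of points represented in the list and spans \(U\).
\end{lemma}

\begin{proof}
Put \(\rho=\dim U-1\), so that \(1\le\rho\le r-1\), and let
\(N=\binom{b-1+\rho}{\rho}\). Then
\[
 \lambda b^{\rho-1}\le b^\rho/\rho!\le N\le b^{r-1}.
\]
We claim that any \(N\) points of \(\PP^\rho\) lie on an effective one-cycle
of degree \(b^{\rho-1}\). This is clear for \(\rho=1\), so let \(\rho\ge2\).

Choose distinct \(c_0,\ldots,c_{b-1}\in\F\) and consider the \(N\) affine
points \((c_{e_1},\ldots,c_{e_\rho})\) with \(e_1+\cdots+e_\rho<b\). They
impose independent conditions on forms of degree \(b\), since the polynomials
\(\prod_j\prod_{e<e_j}(x_j-c_e)\) have a triangular evaluation matrix with
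nonzero diagonal. They also lie on the \(\rho-1\) hypersurfaces
\[
 \prod_{e<b}(x_j-c_ex_0)=0,\qquad 1\le j\le\rho-1,
\]
whose intersection is a finite union of lines.

Over the open set of \(N\)-tuples that impose independent conditions, the
\((\rho-1)\)-tuples of forms of degree \(b\) through the points form a vector
bundle. Those with a one-dimensional common zero set form an open subset,
which we have just shown to be nonempty. The bundle projection is open. Hence
a dense set of \(N\)-tuples lie on complete intersection curves of degree
\(b^{\rho-1}\), and \ref{fact:chow} proves the claim.

A one-dimensional subspace of \(U\) contains at most \(r-1\) vectors of the
list. The list therefore represents at least \(b^{r-1}\ge N\) distinct points.
Apply the claim to \(N\) of them. Since \(N\ge\lambda b^{\rho-1}\), some
component \(\Gamma\) contains a set \(P\) of at least \(\lambda\deg\Gamma\) of
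these points. Its degree is at most \(\Delta\), and \(P\) spans \(U\) because
\(|P|\ge r\).
\end{proof}

\subsection{The star inequality}

A polynomial of degree less than \(\lambda\) that vanishes on \(P\) vanishes
on \(\Gamma\). We need information in degrees far beyond \(\lambda\), and we
obtain it by comparing orders of vanishing. The auxiliary polynomials are
multilinear, so their derivatives behave in the same way in every
characteristic.

\begin{proposition}[star inequality]
\label{prop:star}
Let \(\lambda\ge3\), \(\Delta\ge1\), and \(\mu\ge1\) be integers, and put
\(\tau=\tau(\mu)=\lceil\log(\lambda\Delta\mu)\rceil\). Let
\(Q\subseteq\PP(V)\) be finite and nonempty, and let \(\mathcal G\) be a
finite family of \((\lambda,\Delta)\)-rich pairs \((\Gamma,P)\) with
\(P\subseteq Q\). Each pair can be assigned to a point of its set \(P\) so
that the following holds for every \(p\in Q\). The star \(X_p\), defined as
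the union of \(\{p\}\) and the curves assigned to \(p\), satisfies
\begin{equation}
 \log h_{X_p}(\mu)\le
 \frac4\lambda\sum_{t=0}^{\tau}\log h_Q(2^t)
 +O_{\lambda,\Delta}\bigl(\mu\log(2\mu)\bigr).
\label{eq:star}
\end{equation}
The assignment may depend on \(\mu\).
\end{proposition}

\begin{proof}
\emph{Coordinates.}
By \ref{fact:bezout}, every hyperplane containing \(Q\) contains all the
curves. We may thus assume that \(Q\) spans \(V\). Choose an affine chart
containing \(Q\). Its dimension is \(k_0=h_Q(1)-1\).

For \(p\in Q\) and a union \(X\) of curves of \(\mathcal G\) through \(p\),
let \(I(X)\) be the ideal of \(X\) in the chart. Let \(J(p,X)\) be the
homogeneous ideal generated by the lowest nonzero homogeneous parts of the
polynomials \(F(p+y)\), for \(0\ne F\in I(X)\). There are finitely many pairs
\((p,X)\). We choose linear coordinates \(y_1,\ldots,y_{k_0}\) in which
\ref{fact:gin} holds for all the ideals \(J(p,X)\).

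\emph{Auxiliary polynomials.}
For \(1\le t\le\tau\), write \(M=2^t\) and put
\[
 k_t=\bigl\lfloor M^2h_Q(M)^{2/M}\bigr\rfloor+1.
\]
For \(0\le t\le\tau\), let \(B_t\) be the set of the last
\(\min\{k_t,k_0\}\) variables. We have
\begin{equation}
 w_t:=\log(k_t+1)\le2^{1-t}\log h_Q(2^t)+3t,
 \qquad 0\le t\le\tau.
\label{eq:weights}
\end{equation}
Call \(t\ge1\) active if \(k_t<k_0\).

For a set \(\beta\) of variables, let \(\partial_\beta\) be the corresponding
mixed partial derivative. A multilinear polynomial satisfies
\(F(p+y)=\sum_\beta\partial_\beta F(p)y^\beta\). For each active \(t\) there
is a nonzero multilinear polynomial \(F_t\) in the variables \(B_t\), of
degree at most \(M=2^t\), such that \(\partial_\beta F_t\) vanishes on \(Q\)
whenever \(|\beta|<M/2\). Indeed, there are at most \(k_t^{M/2}\) such sets
\(\beta\subseteq B_t\), each imposes at most \(h_Q(M)\) linear conditions, and
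\[
 \binom{k_t}{M}\ge\Bigl(\frac{k_t}M\Bigr)^M>k_t^{M/2}h_Q(M).
\]

\emph{The assignment.}
For active \(t\), a pair \((\Gamma,P)\), and \(p\in P\), define
\begin{align*}
 s_t(p)&=\min\{|\beta|:\partial_\beta F_t(p)\ne0\},\\
 s_t(\Gamma)&=\min\{|\beta|:\partial_\beta F_t
   \text{ does not vanish identically on }\Gamma\},\\
 g_t(p,\Gamma)&=s_t(p)-s_t(\Gamma).
\end{align*}
Then \(0\le g_t(p,\Gamma)\le2^t\). For inactive \(t\), put
\(g_t(p,\Gamma)=0\). A derivative that attains the minimum \(s_t(\Gamma)\) has
degree at most \(2^t\) and vanishes to order at least \(g_t(p,\Gamma)\) at
each \(p\in P\). By \ref{fact:bezout},
\begin{equation}
 \frac1{|P|}\sum_{p\in P}g_t(p,\Gamma)\le\frac{2^t}\lambda.
\label{eq:average-gap}
\end{equation}
For active \(t\) we have \(s_t(p)\ge2^t/2\) at every \(p\). Since
\(\lambda\ge3\), inequality \eqref{eq:average-gap} forces
\(s_t(\Gamma)\ge1\). By averaging \eqref{eq:average-gap}, we can assign
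\((\Gamma,P)\) to a point \(p\in P\) with
\begin{equation}
 \sum_{t=1}^\tau g_t(p,\Gamma)w_{t-1}
 \le\frac1\lambda\sum_{t=1}^\tau2^tw_{t-1}.
\label{eq:assignment}
\end{equation}

\emph{Equations of a star.}
Fix a point \(p\) to which some curve is assigned; for other points
\eqref{eq:star} is trivial. Group the curves assigned to \(p\) by the vector
\((g_t(p,\Gamma))_{t=1}^\tau\). There are at most \(2^{(\tau+1)^2}\) groups.
Let \(X\) be the union of the curves in one group, and let
\((g_1,\ldots,g_\tau)\) be their common vector.

Let \(t\) be active. All curves of the group have the same value
\(s_t(\Gamma)=s\), where \(s=s_t(p)-g_t\ge1\). Choose \(\alpha\) with
\(|\alpha|=s_t(p)\) and \(\partial_\alpha F_t(p)\ne0\), and choose
\(\beta\subseteq\alpha\) with \(|\beta|=s-1\). Then \(\partial_\beta F_t\)
vanishes on \(X\) and has order exactly \(g_t+1\) at \(p\). Its lowest
homogeneous part at \(p\) is multilinear in the variables \(B_t\). Hence the
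initial ideal of \(J(p,X)\) contains a squarefree monomial of degree \(g_t+1\)
in these variables. Replacing its factors one at a time by \ref{fact:gin}, we
see that the initial ideal contains every monomial of degree \(g_t+1\) in the
variables outside \(B_t\).

Call a monomial standard if it is not in this initial ideal. We have shown
that a standard monomial has at most \(g_t\) factors outside \(B_t\), counted
with multiplicity. This also holds for inactive \(t\), when \(B_t\) contains
all variables.

\emph{Counting.}
Sort the factors of a standard monomial by the largest \(t\) for which they
belong to \(B_t\). For \(1\le t\le\tau\), the factors with index \(t-1\) lie
in \(B_{t-1}\setminus B_t\), so there are at most \(g_t\) of them. The number
of standard monomials of degree at most \(\Delta\mu\) is therefore at most
\begin{equation}
 (k_\tau+1)^{\Delta\mu}\prod_{t=1}^\tau(k_{t-1}+1)^{g_t}.
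\label{eq:standard-count}
\end{equation}

The ring \(\F[y]/J(p,X)\) is the associated graded ring of \(X\) at \(p\). The
number just estimated is thus the dimension of
\(\F[y]/(I(X)+\mm_p^{\Delta\mu+1})\), where \(\mm_p\) is the ideal of \(p\).
By \ref{fact:bezout}, a polynomial of degree at most \(\mu\) in
\(I(X)+\mm_p^{\Delta\mu+1}\) vanishes on every curve of the group.
Consequently \eqref{eq:standard-count} bounds \(h_X(\mu)\). Using
\eqref{eq:assignment}, \eqref{eq:weights}, and
\(\Delta\mu\le2^\tau/\lambda\le2\Delta\mu\), we obtain
\[
 \log h_X(\mu)\le\frac1\lambda\sum_{t=0}^\tau2^{t+1}w_t
 \le\frac4\lambda\sum_{t=0}^\tau\log h_Q(2^t)+24\tau\Delta\mu.
\]
Taking the union of the groups adds at most \((\tau+1)^2\), which proves
\eqref{eq:star}.
\end{proof}

The sum in \eqref{eq:star} acts as a contraction on small powers of \(\mu\).
For \(0<\theta<1\) we have \(1-2^{-\theta}\ge\theta/2\), and hence
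\begin{equation}
 \frac4\lambda\sum_{t=0}^{\tau(\mu)}2^{t\theta}\le\kappa(\theta)\mu^\theta,
 \qquad
 \kappa(\theta):=\frac{8(2\lambda\Delta)^\theta}{\theta\lambda}.
\label{eq:contraction}
\end{equation}

\section{Width and Hilbert functions}
\label{sec:width}

The star inequality alone gives a bound that depends on \(n\). To obtain a
bound in terms of \(a\), we must apply it to sets of size polynomial in \(a\),
or find another reason for the rate to be small. The notion of width allows us
to do both.

\subsection{Configurations and width}

We fix the constants in the following order. First put
\begin{gather*}
 \ell=12r^3,\qquad e_0=1,\qquad e_{s+1}=e_s(e_s+2)^\ell,\\
 m=(e_{r-1}+2)^\ell,\qquad L_2=r(e_{r-1}+1).
\end{gather*}
For an integer \(\lambda\ge m\), define \(\Delta\) and \(L_1\) by
\eqref{eq:curve-constants}, and put
\[
 \theta_1=\frac1{\log(2\lambda\Delta)},\qquad \theta_2=\frac2{2r-1}.
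\]
Since \(\lambda\Delta=O_r(\lambda^{r-1})\) and \((r-1)\theta_2<1\), both
\(\kappa(\theta_1)=16\log(2\lambda\Delta)/\lambda\) and \(\kappa(\theta_2)\)
tend to zero as \(\lambda\to\infty\). Fix the least \(\lambda\ge m\) with
\begin{equation}
 r^2\kappa(\theta_1)\le\tfrac12,\qquad r^2\kappa(\theta_2)\le\tfrac12,
\label{eq:lambda-choice}
\end{equation}
and put \(L=L_1L_2\). These numbers depend only on \(r\), and
\(\log L=r^{O(r)}\). All implied constants in this section depend only on
\(r\).

\begin{definition}[configuration]
\label{def:configuration}
Let \(v_1,\ldots,v_n\) be vectors, and call an index \(i\) live if
\(v_i\ne0\). An \(a\)-configuration equips every live \(i\) with \(a\)
pairwise disjoint \(L\)-subsets of \([n]\), called its views. For each view
\(S\) of \(i\), any \(r\) of the vectors indexed by \(S\) must span the same
subspace \(U_S\), and \(U_S\) must contain \(v_i\). The union of the views of
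\(i\) is denoted by \(N(i)\). The rank of the configuration is the dimension
of the span of all \(v_i\).
\end{definition}

Views of different indices are regarded as different, even if they are equal
as sets. Since \(U_S\ne0\), at most \(r-1\) members of a view are not live.
The quotient by a subspace \(W\) replaces each vector by its image modulo
\(W\) and discards the views of indices that are no longer live. It is again
an \(a\)-configuration, and its rank is smaller by at most \(\dim W\). For a
code, this operation is passage to a subcode.

\begin{definition}[width]
\label{def:width}
A configuration has width at most \(D\) if one can choose an \(L_1\)-subset
\(O_S\) of every view \(S\) so that the spaces
\[
 W_j=\sum_{S:\,j\in O_S}U_S,\qquad j\in[n],
\]
all have dimension at most \(D\). The elements of \(O_S\) are called the
owners of \(S\).
\end{definition}

Taking a quotient or discarding views does not increase the width. For a live
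index \(x\), let \(O(x)\) be the set of owners of its views. Then
\begin{equation}
 O(x)\subseteq N(x),\qquad |O(x)|=aL_1,\qquad
 v_x\in W_j\quad\text{for all }j\in O(x).
\label{eq:owners}
\end{equation}
If \(x\) is not live, put \(O(x)=\varnothing\).

\subsection{From Hilbert functions to width}

If the views through every helper span a large space, the Hilbert function
grows quickly. To prove this we need a variety in each view whose points test
forms of degree much larger than the degree of the variety. Its dimension is
allowed to exceed one.

An \(e\)-dense pair \((Y,P)\) consists of an irreducible variety
\(Y\subseteq\PP(V)\) of degree at most \(e\) and a nonempty set \(P\) of live
indices with two properties. The points \([v_j]\), \(j\in P\), lie on \(Y\),
and every form of degree at most \((e+2)^\ell\) that vanishes at these points
vanishes on \(Y\).

\begin{lemma}[dense pairs in a view]
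\label{lem:dense-pair}
For every \(L_2\)-subset of a view \(S\), there are \(0\le s\le r-1\) and an
\(e_s\)-dense pair \((Y,P)\) such that \(P\) lies in that subset, and both
\(Y\) and the vectors indexed by \(P\) span \(U_S\).
\end{lemma}

\begin{proof}
Start with \(Y_0=\PP(U_S)\) and the set \(P_0\) of live indices in the subset,
so that \(|P_0|\ge re_{r-1}\). We maintain
\[
 \deg Y_s\le e_s,\qquad \frac{|P_s|}{\deg Y_s}\ge\frac{re_{r-1}}{e_s}.
\]
If \((Y_s,P_s)\) is not \(e_s\)-dense, some form of degree at most
\((e_s+2)^\ell\) vanishes at its points but not on \(Y_s\). In particular
\(\dim Y_s\ge1\). By \ref{fact:cut} and averaging, a component \(Y_{s+1}\) of
the zero set, with the indices \(P_{s+1}\subseteq P_s\) whose points lie on
it, satisfies the displayed inequalities. The dimension drops at each step, so
the process stops with \(s\le r-1\). Then \(|P_s|\ge r\), which gives the
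spanning property.
\end{proof}

\begin{lemma}[growth]
\label{lem:growth}
Take a nonempty finite family of \(e\)-dense pairs \((Y,P)\), and let \(Z\) be
the union of the sets \(P\). Let \(D>0\), and suppose that for each \(j\in Z\)
the varieties \(Y\) with \(j\in P\) together span a subspace of dimension
greater than \(D\). Then
\[
 h_Z\bigl((e+2)^\ell\bigr)\ge D^\ell h_Z(1).
\]
\end{lemma}

\begin{proof}
We first show that a linear form \(x\) lying in \(\mm_{Y,p}^{e+1}\) vanishes
on \(Y\), whenever \(Y\) is irreducible of degree at most \(e\) and
\(p\in Y\). This is clear for a point and follows from \ref{fact:bezout} for a
curve. Suppose that \(\dim Y\ge2\) and that \(x\) does not vanish on \(Y\).
The components of \(Y\cap\{x=0\}\) have positive dimension, so some hyperplane
\(H\) through \(p\) contains none of them. By \ref{fact:cut}, a component
\(Y'\) of \(Y\cap H\) through \(p\) has dimension \(\dim Y-1\) and degree at
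most \(e\). It is not contained in \(\{x=0\}\), although
\(x\in\mm_{Y',p}^{e+1}\). This is impossible by induction on the dimension.

Next we prove that
\begin{equation}
 h_Z\bigl((e+1)\mu+1\bigr)\ge Dh_Z(\mu)
 \qquad\text{if }\mu\ge1\text{ and }(e+1)\mu+1\le(e+2)^\ell.
\label{eq:growth-step}
\end{equation}
Let \(N=h_Z(\mu)\). Choose \(j_1,\ldots,j_N\in Z\) and forms
\(G_1,\ldots,G_N\) of degree \(\mu\) such that \(G_c(v_{j_{c'}})\) is one for
\(c=c'\) and zero otherwise. Let \(A_c\) be a space of linear forms, of
dimension greater than \(D\), that restricts injectively to the span of the
varieties \(Y\) with \(j_c\in P\).

Suppose that \(\sum_cG_c^{e+1}x_c\) vanishes at the points of \(Z\), where
\(x_c\in A_c\). By density it vanishes on every \(Y\). Fix \(c\) and a pair
\((Y,P)\) with \(j_c\in P\). At \(p=[v_{j_c}]\), the form \(G_c\) is a unit
and all the other \(G_{c'}\) vanish. Hence \(x_c\in\mm_{Y,p}^{e+1}\), and
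\(x_c\) vanishes on \(Y\). The choice of \(A_c\) now gives \(x_c=0\). This
proves \eqref{eq:growth-step}.

Starting at \(\mu=1\), apply \eqref{eq:growth-step} \(\ell\) times. Each
application multiplies the degree by at most \(e+2\), and \(h_Z\) is
nondecreasing.
\end{proof}

\begin{proposition}[small Hilbert function gives small width]
\label{prop:to-width}
Suppose that all views of a configuration lie in \(Z\subseteq[n]\). For every
\(D\ge1\), there is a subspace \(W\) with
\[
 \dim W\le r^{\ell+1}D^{-\ell}h_Z(m)
\]
such that the quotient by \(W\) has width at most \(D\).
\end{proposition}

\begin{proof}
Split each view into \(L_1\) groups of size \(L_2\). Choose a dense pair in
each group by Lemma~\ref{lem:dense-pair}, and call the corresponding number
\(s\) its type. We treat the \(r\) types separately.

Suppose that an index \(j\) belongs to a remaining pair of the current type,
and that the remaining pairs of this type containing \(j\) span a subspace of
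dimension at most \(D/r\). Declare \(j\) an owner of each view from which
these pairs came, and remove the pairs. Repeat until no such index exists. An
index is used at most once for each type, so the views it owns span a subspace
of dimension at most \(D\).

By Lemma~\ref{lem:growth}, the remaining pairs of one type span a subspace of
dimension at most \((r/D)^\ell h_Z(m)\). Let \(W\) be the sum of these \(r\)
subspaces. If a view \(S\) has a remaining pair, then \(U_S\subseteq W\), so
\(S\) is discarded in the quotient. Every other view has exactly one owner in
each of its \(L_1\) groups.
\end{proof}

\subsection{From width to Hilbert functions}

We now show that, in a configuration of small width, the owner sets \(O(x)\)
of the helpers \(x\) of one index overlap heavily. Indices for which this
fails can be removed by a small quotient.

\begin{lemma}[overlap]
\label{lem:overlap}
Consider an \(a\)-configuration of width at most \(D\), where \(a\ge2\) and
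\(D\ge1\). Fix its owners, and put \(u=\lceil(8D)^r\ln a\rceil\). There is a
subspace \(W\) with \(\dim W\le2n/a\) such that the following holds in the
quotient by \(W\). For every live \(i\), there are a set \(G\subseteq N(i)\)
of live indices and a set \(E\subseteq[n]\) such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item each vector indexed by \(N(i)\) lies in the span of at most \(r\)
vectors indexed by \(G\);
\item \(E\) is the union of at most \(4urL_1\) sets \(O(x)\) with \(x\in G\);
\item each \(x\in G\) has at least \(a/2\) views \(S\) with
\(O_S\subseteq E\).
\end{enumerate}
\end{lemma}

\begin{proof}
We begin in the original configuration. Say that a set \(E'\) absorbs \(x\) if
\(|O(x)\setminus E'|\le a/4\). For each live \(i\), start with
\(E_i=\varnothing\). As long as some view of \(i\) has \(r\) members that
\(E_i\) does not absorb, select \(r\) such members and add their sets \(O(x)\)
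to \(E_i\). Call \(i\) spreading if this process takes at least \(u\) steps.

Include each index in a random set \(J\) independently with probability
\(1/(aD)\), and let \(W'=\sum_{j\in J}W_j\). Its expected dimension is at most
\(n/a\). Consider one step of the process for \(i\), with \(E_i\) as it was
before that step. For each selected \(x\), the set \(J\) meets
\(O(x)\setminus E_i\) with probability at least
\(1-\exp(-1/(4D))\ge1/(8D)\). Increasing events in a product space are
positively correlated \cite{harris1960}, so all \(r\) events occur with
probability at least \((8D)^{-r}\). In that case \eqref{eq:owners} puts \(r\)
vectors of a view of \(i\) in \(W'\), and hence \(v_i\in W'\).

Different steps depend on disjoint sets of indices. If \(i\) is spreading, it
follows that
\[
 \Pr(v_i\notin W')\le\exp\bigl(-u(8D)^{-r}\bigr)\le1/a.
\]
Let \(W\) be spanned by \(W'\) and all \(v_i\) with \(i\) spreading. Its
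expected dimension is at most \(2n/a\). Fix an outcome with this bound and
pass to the quotient.

An index \(i\) that remains live is not spreading. Thus \(|E_i|\le urL_1a\),
and every view of \(i\) has at least \(L-r+1\ge r\) members absorbed by
\(E_i\). Let \(G\) consist of the absorbed members of \(N(i)\) that remain
live. Any \(r\) absorbed members of a view \(S\) span \(U_S\), and those that
are not live contribute nothing. This proves (i).

Start again with \(E=\varnothing\). While some \(x\in G\) has
\(|O(x)\setminus E|>a/2\), add \(O(x)\) to \(E\). Since \(E_i\) absorbs \(x\),
each step adds more than \(a/4\) elements of \(E_i\). There are at most
\(4urL_1\) steps, which proves (ii). At the end, \(|O(x)\setminus E|\le a/2\)
for every \(x\in G\). The views of \(x\) are disjoint, so (iii) follows.
\end{proof}

\begin{proposition}[small width gives a small Hilbert function]
\label{prop:to-hilbert}
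In the quotient provided by Lemma~\ref{lem:overlap}, every live index \(i\)
satisfies
\[
 \log h_{N(i)}(m)\le6r^3\log D+O\bigl(\Lambda^{1-\theta_2}\log\Lambda\bigr),
 \qquad \Lambda=\log(aL).
\]
\end{proposition}

\begin{proof}
We work in the quotient and may assume that it has a live index. For
\(\mu\ge1\), put
\[
 \phi(\mu)=\max_{i\text{ live}}\log h_{N(i)}(\mu),
 \qquad A=\log(12urL_1^2\Lambda).
\]
Then \(0\le\phi(\mu)\le\Lambda\) and \(A\le r\log D+O(\log\Lambda)\).

Fix \(\mu\) and a live \(i\), and take \(G\) and \(E\) from
Lemma~\ref{lem:overlap}. Let \(Q\) be the set of points \([v_j]\) with
\(j\in E\) live. Part (ii) of that lemma and \eqref{eq:owners} give
\begin{equation}
 |E|\le4urL_1^2a,\qquad \log h_Q(2^t)\le\phi(2^t)+A\quad(t\ge0).
\label{eq:block}
\end{equation}

Consider the views \(S\) of indices \(x\in G\) for which \(O_S\subseteq E\).
Whenever \(\dim U_S\ge2\), apply Lemma~\ref{lem:curve} to the vectors indexed
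by \(O_S\). Apply Proposition~\ref{prop:star} to all the resulting rich pairs.
Say that a live index \(j\in E\) serves \(x\) if \(v_x\) lies in the span of
at most \(r\) points of the star \(X_{[v_j]}\).

Each of the views under consideration has an owner that serves \(x\). If
\(\dim U_S\ge2\), take an owner representing the point to which the rich pair
was assigned. Its star contains a curve spanning \(U_S\), and
\(\dim U_S\le r\). If \(\dim U_S=1\), take any live owner. Hence each
\(x\in G\) is served by at least \(a/2\) different indices of \(E\).

Since \(|G|\le aL\), Lemma~\ref{lem:cover} and \eqref{eq:block} give at most
\(8urL_1^2\Lambda+1\le2^A\) indices that together serve all of \(G\). Let
\(X\) be the union of their stars. By Lemma~\ref{lem:overlap}(i), every vector
indexed by \(N(i)\) lies in the span of at most \(r^2\) points of \(X\). We
combine Lemma~\ref{lem:secant}, \eqref{eq:star}, and \eqref{eq:block}, and
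maximize over \(i\). For a constant \(C_1\ge1\) depending only on \(r\), this
gives
\begin{equation}
 \phi(\mu)\le r^2A+\frac{4r^2}\lambda\sum_{t=0}^{\tau(\mu)}
 \bigl(\phi(2^t)+A\bigr)+C_1\mu\log(2\mu)
 \qquad(\mu\ge1).
\label{eq:recursion}
\end{equation}

Let \(B\) be the least nonnegative number such that
\[
 \phi(\mu)\le3r^2A\mu^{\theta_1}+B\mu^{\theta_2}
 \qquad\text{for all }\mu\ge1.
\]
It exists because \(\phi\) is bounded. Then
\(\phi(2^t)+A\le4r^2A\,2^{t\theta_1}+B\,2^{t\theta_2}\). Substituting this in
\eqref{eq:recursion} and using \eqref{eq:contraction} and
\eqref{eq:lambda-choice}, we find for \(\mu\le\Lambda\) that
\[
 \phi(\mu)\le3r^2A\mu^{\theta_1}
 +\Bigl(\frac B2+C_1\Lambda^{1-\theta_2}\log(2\Lambda)\Bigr)\mu^{\theta_2}.
\]
The same inequality holds for \(\mu>\Lambda\), since then
\(\phi(\mu)\le\Lambda\le\Lambda^{1-\theta_2}\mu^{\theta_2}\). Minimality of
\(B\) gives \(B\le2C_1\Lambda^{1-\theta_2}\log(2\Lambda)\).

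Finally, \(m\le\lambda\) implies \(m^{\theta_1}\le2\). Thus
\(\phi(m)\le6r^2A+Bm^{\theta_2}\), which is the stated bound.
\end{proof}

The exponent \(6r^3\) does not depend on \(m\). This is why \(\ell\) could be
chosen first, as twice that exponent. The two propositions now combine as
follows.

\begin{proposition}[width reduction]
\label{prop:reduction}
Consider an \(a\)-configuration of width at most \(D\), where \(a\ge2\) and
\(D\ge1\), and put \(\Lambda=\log(aL)\). By discarding views and taking a
quotient by a subspace of dimension at most
\[
 \frac na\,2^{O(\Lambda^{1-\theta_2}\log\Lambda)},
\]
one obtains an \(\lceil a/2\rceil\)-configuration of width at most
\(\sqrt D\).
\end{proposition}

\begin{proof}
Pass to the quotient of Lemma~\ref{lem:overlap}, at a cost of at most \(2n/a\)
dimensions. Start with \(Z=\varnothing\). While some live \(i\) has more than
\(a/2\) views not contained in \(Z\), add \(N(i)\) to \(Z\). Each step adds
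more than \(a/2\) indices, so there are at most \(2n/a\) steps. By
Proposition~\ref{prop:to-hilbert},
\[
 h_Z(m)\le\frac{2n}a\,D^{6r^3}\,2^{O(\Lambda^{1-\theta_2}\log\Lambda)}.
\]
For each live index, retain \(\lceil a/2\rceil\) views contained in \(Z\).
Apply Proposition~\ref{prop:to-width} with \(\sqrt D\) in place of \(D\). The
factor \(D^{-\ell/2}\) cancels \(D^{6r^3}\).
\end{proof}

\section{Bounds for large local distance}
\label{sec:bounds}

Let \(R_\F(r,\delta,a)\) be the supremum of the rates of linear codes over
\(\F\), of all lengths, with local-distance \((r,\delta,a)\)-availability.

\begin{theorem}
\label{thm:main}
For every \(r\ge2\) there are constants \(\delta_0(r)\) and \(C_r\) such that,
for every field \(\F\), every \(\delta\ge\delta_0(r)\), and every \(a\ge1\),
\[
 \frac1{a\delta}\le R_\F(r,\delta,a)
 \le\frac1{a\delta}\,2^{C_r(\log a\delta)^{1-1/r}}.
\]
In particular, for fixed \(r\) and fixed \(\delta\ge\delta_0(r)\), we have
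\(R_\F(r,\delta,a)=a^{-1+o(1)}\) as \(a\to\infty\), uniformly in \(\F\).
\end{theorem}

\begin{proof}
The lower bound is in Remark~\ref{rem:examples}. For the upper bound, take
\(\delta_0(r)=L+1\). Each helper set contains
\(\lfloor(\delta-1)/L\rfloor\) disjoint \(L\)-subsets. By
\eqref{eq:spanning}, the columns of the code form an \(a_0\)-configuration of
rank \(k\), where
\[
 \frac{a\delta}{2L}\le a_0:=a\Bigl\lfloor\frac{\delta-1}L\Bigr\rfloor
 \le a\delta.
\]
We may assume that \(a_0\ge16\), since otherwise \(k\le n\) suffices.

Apply Proposition~\ref{prop:to-width} with \(Z=[n]\) and \(D=a_0\). Since
\(h_Z(m)\le n\), a quotient by \(O_r(n/a_0)\) dimensions has width at most
\(a_0\). Now apply Proposition~\ref{prop:reduction}
\(\lceil\log\log a_0\rceil\) times. The number of views per live index stays
between \(a_0/(2\log a_0)\ge2\) and \(a_0\), and the final width is at most
two. The total loss of rank is at most
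\begin{equation}
 \frac n{a_0}\,2^{O_r((\log a_0)^{1-\theta_2}\log\log a_0)}.
\label{eq:total-loss}
\end{equation}

Let \(a'\) be the final number of views per live index. Include each index in
a set \(J\) independently with probability \((\ln a')/a'\). By
\eqref{eq:owners}, a given vector lies outside \(\sum_{j\in J}W_j\) with
probability at most \(1/a'\). Taking expectations, the final rank is at most
\[
 \frac{(2\ln a'+1)n}{a'}=O\Bigl(\frac{n(\log a_0)^2}{a_0}\Bigr).
\]
Hence \(k\) is bounded by an expression of the form \eqref{eq:total-loss}.
Since \(\theta_2>1/r\), the factor \(\log\log a_0\) is absorbed when the
exponent \(1-\theta_2\) is replaced by \(1-1/r\).
\end{proof}

\subsection{Availability proportional to the length}
\label{subsec:dense}

If \(a=\Omega(n)\), reading \(r\) helpers from a random view corrects any
given symbol with high probability after a small constant fraction of errors.
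The code is then \(r\)-query locally correctable. In this range
Section~\ref{sec:width} is unnecessary, and a much smaller local distance
suffices.

A generalized Reed--Solomon code of dimension \(r\) on a set \(T\) consists of
the words \((c_jf(\alpha_j))_{j\in T}\) with \(\deg f<r\), where the
\(\alpha_j\) are distinct and the \(c_j\) are nonzero. The evaluation points
and multipliers may vary from view to view.

\begin{theorem}
\label{thm:dense}
For every \(r\ge2\) there are constants \(C\) and \(\gamma<1\) such that every
linear \([n,k]\) code over any field with local-distance
\((r,\delta,a)\)-availability satisfies the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \(\delta\ge r^{4r^2}\), then
\(k\le(n/a)^{2r}\,2^{C(\log n)^\gamma}\).
\item If \(\delta\ge400r\log r\) and every local projection is contained in a
generalized Reed--Solomon code of dimension \(r\), then
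\(k\le(n/a)^2\,2^{C(\log n)^\gamma}\).
\end{enumerate}
In \textup{(ii)}, any \(\gamma>0\) may be prescribed, provided that \(\delta\)
and \(C\) are sufficiently large in terms of \(r\) and \(\gamma\).
\end{theorem}

\begin{proof}
We choose \(\lambda\) and \(\Delta\) afresh. In both cases we take
\(\theta=1/\log(2\lambda\Delta)\), so that
\(\kappa(\theta)=16\log(2\lambda\Delta)/\lambda\).

For (i), put \(\nu=r\) and \(\lambda=r^{12}\), and define \(\Delta\) and
\(L_1\) by \eqref{eq:curve-constants}. Then
\(L_1\le r^{r^2+10r-10}<r^{4r^2}\) and
\(\log(2\lambda\Delta)\le7r^2\log r\), which gives
\(\nu\kappa(\theta)\le1/2\). By Lemma~\ref{lem:curve}, every helper set whose
columns span a space of dimension at least two contains a rich pair spanning
that space.

For (ii), put \(\nu=1\), \(\lambda=\lceil320\log r\rceil\), and
\(\Delta=r-1\). Then \(\lambda\ge32\log(2\lambda\Delta)\), so again
\(\nu\kappa(\theta)\le1/2\). Also \(\delta-1\ge(\lambda+1)(r-1)\). On a view
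\(T_{i,h}\), the columns have the form \(v_j=c_j\psi(\alpha_j)\) for a
\(V\)-valued polynomial \(\psi\) of degree less than \(r\). If they span a
space of dimension at least two, then \(\psi\) defines a map of some degree
\(e\) from \(\PP^1\) onto a curve \(\Gamma\), with \(e\deg\Gamma\le r-1\). At
most \(r-1\) of the columns are zero. The helpers therefore give at least
\(\lambda(r-1)/e\ge\lambda\deg\Gamma\) distinct points of \(\Gamma\). We
obtain a rich pair, and its curve contains \([v_i]\) if \(v_i\ne0\).

Let \(Q\) be the set of points represented by the nonzero columns, and put
\(\phi(\mu)=\log h_Q(\mu)\) and \(\Lambda=\log n\). Fix \(\mu\) and apply
Proposition~\ref{prop:star} to all the rich pairs above. If \(v_i\ne0\), every
helper set of \(i\) contains a live index \(j\) such that \(v_i\) lies in the
span of at most \(\nu\) points of \(X_{[v_j]}\). For a one-dimensional view,
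any live helper has this property. By Lemma~\ref{lem:cover}, at most
\(2\Lambda n/a\) stars suffice for all \(i\). Lemma~\ref{lem:secant} then
gives
\[
 \phi(\mu)\le\nu\log\frac na
 +\frac{4\nu}\lambda\sum_{t=0}^{\tau(\mu)}\phi(2^t)
 +O\bigl(\log(2\Lambda)+\mu\log(2\mu)\bigr).
\]

Put \(B=\max_{\mu\ge1}\phi(\mu)/\mu^\theta\). The maximum exists because
\(0\le\phi\le\Lambda\). If it is attained at some \(\mu>\Lambda\), then
\(B\le\Lambda^{1-\theta}\). Otherwise \eqref{eq:contraction} gives
\[
 B\le\nu\log\frac na+\frac B2+O\bigl(\Lambda^{1-\theta}\log(2\Lambda)\bigr).
\]
In both cases
\[
 \log k=\phi(1)\le B
 \le2\nu\log\frac na+O\bigl(\Lambda^{1-\theta}\log(2\Lambda)\bigr).
\]
This proves (i) and (ii) for any \(\gamma\) with \(1-\theta<\gamma<1\).

For the last assertion, fix \(0<\theta<1\) with \(1-\theta<\gamma\). In case
(ii), \(\Delta=r-1\) does not depend on \(\lambda\). Hence
\(\kappa(\theta)\le1/2\) for large \(\lambda\), and the same argument applies
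once \(\delta-1\ge(\lambda+1)(r-1)\).
\end{proof}

For fixed \(r\) and \(a=\Omega(n)\), either hypothesis gives
\(n\ge2^{\Omega((\log k)^{1/\gamma})}\). In particular, there is no family of
linear locally correctable codes of polynomial length with such local views.

\section{Conclusion}
\label{sec:conclusion}

Once the local distance exceeds a constant depending on the locality, linear
codes with availability cannot save a power of \(a\) over replication. This
holds for every field and every length, and it identifies the optimal rate
exponent in that range.

The lower-order factor remains undetermined. Reed--Muller codes show that it
can be as large as \((\log a)^{r-1}\), while Theorem~\ref{thm:main} allows
\(2^{O((\log a)^{1-1/r})}\). The threshold \(\delta_0(r)\) has not been
optimized. Most of its size comes from Lemma~\ref{lem:dense-pair}, which
Theorem~\ref{thm:dense} avoids.

Two hypotheses are essential to the proofs. The views must be long enough to
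contain rich curves, so we obtain nothing for \(\delta=2\), the case of
general linear locally correctable codes. Linearity is needed to regard
coordinates as points of a projective space. Whether the nonlinear codes
covered by the linear programs of \cite{kxhl2026} have the same rate exponent
at large local distance is left open.

\end{document}
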